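# The Exact Worst-Case Cost of Approximation-Compression Separation Under Maximal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to compress for approximate function computation is to quantize the source to a hyperedge of its characteristic hypergraph and apply a Slepian-Wolf code to the result. Basu, Seo, and Varshney showed that this separation is optimal for full-support sources at tolerance zero. We determine its worst-case cost at positive tolerance. For a finite memoryless source with decoder side information and optimal rate $R$ nats, quantizing $k$ symbols at a time needs rate at most $\Psi(kR)/k$, where
$$\Psi(r)=\inf_{0<\theta<1}\frac{r+\ln\Gamma(1-\theta)}{\theta}-\gamma$$
and $\gamma$ is Euler's constant. The bound cannot be lowered for any $k$ or $R$, even for full-support sources and real functions with three values. The sources that approach it depend on $k$ and $R$. Symbol-by-symbol separation can thus cost about $\pi\sqrt{R/3}$ at low rates and $R+\ln R+1-\gamma$ at high rates. For $k=1$, we also find the exact worst case without side information, taken over all finite-dimensional normed output spaces.

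## I. Introduction

In coding for computing, an encoder describes a source $X$ so that a decoder holding $Y$ can evaluate $f(X,Y)$. Under maximal distortion, any answer within a tolerance $\epsilon$ is accepted. Basu, Seo, and Varshney [1] showed that the optimal rate $R[\epsilon]$ is the minimum of $I(X;W|Y)$ over random hyperedges $W$ that contain $X$. Attaining this minimum generally requires quantizing long blocks.

A modular code is much easier to build. It maps each symbol to a fixed hyperedge and hands the result to a Slepian-Wolf code [2]. In [1, Sec. III-C], this *approximation-compression separation* is shown to be optimal under two hypotheses: the tolerance is zero, and the source satisfies a support condition, for which full support suffices. The first hypothesis excludes approximate computing, so it is natural to ask how much of the result survives when $\epsilon>0$.

We answer this question exactly. Let $S_k[\epsilon]$ be the best rate of a separated code whose quantizer acts on $k$ symbols at a time. For finite memoryless sources, we prove the following.

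- For every $r>0$ and $k\ge1$, the supremum of $S_k[\epsilon]$ over all problems with $R[\epsilon]\le r$ is $\Psi(kr)/k$.
- Dropping either hypothesis of [1] gives this entire loss. The supremum is approached with full support, $\epsilon=1/2$, and $f\in\{0,1,2\}$. It is also approached with $\epsilon=0$ and Boolean $f$ when the support is unrestricted.
- Without side information, the supremum of $S_1[\epsilon]$ over all finite-dimensional normed output spaces is another explicit function $\Psi_0(r)$. The two functions agree up to $o(1)$ at high rates. At low rates, $\Psi_0(r)\sim r\ln(1/r)$, whereas $\Psi(r)\sim\pi\sqrt{r/3}$.
- The function $\Psi$ is the optimal bound in the strong functional representation lemma with side information.

The Gumbel distribution drives both directions of the main result. Gumbel perturbations turn any test channel into a good quantizer. Conversely, we build a source with Gumbel-type noise on which every quantizer must locate an unusually large noise sample, and doing so costs entropy.

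### A. Related Literature

Without side information, Posner and Rodemich [3] proved $S_1\le R+\ln(1+R)+O(1)$ using a random list of balls. We use the same quantizer in Sec. III. For graphs, $R$ is Körner's graph entropy [4] and $S_1$ is the chromatic entropy of Alon and Orlitsky [5].

With side information and $\epsilon=0$, $R$ is the conditional graph entropy of Orlitsky and Roche [6]. Doshi et al. [7] showed that coloring long blocks and then applying a Slepian-Wolf code approaches this rate. Yuan et al. [8] extended the hypergraph formula of [1] to general distortion measures.

The closest earlier work concerns replacing the private randomness in a message by public randomness. Braverman and Garg [9] showed that this raises an information cost $I$ to at most $I+\ln(1+I)+O(1)$, which is tight up to the additive constant. Kozachinskiy [10] proved a bound $O(\sqrt{IC})$ for protocols that communicate $C$ bits. Without side information, the logarithmic bound is the strong functional representation lemma of Li and El Gamal [11], whose constants were lowered in [12], [13]. These results do not identify the optimal function of $I$. To our knowledge, neither that function nor the worst case for blocks of $k$ independent symbols was known.

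Several of our tools are borrowed. The quantizer in Sec. IV-A is the exponential race used in [11], [12], and our contribution there is its sharp analysis. Lemma 3(c) is a form of the duality between Gumbel perturbations and entropy (see [14]). We use it in the manner of the selection-bias bounds of Russo and Zou [15]. Our source exploits the invariance of an exponential profile under independent shifts, which is familiar from competing particle systems [16].

### B. Organization

Sec. II defines the two rates and the two extremal functions. Sec. III treats the problem without side information. Sec. IV proves the main theorem and gives its consequences, and Sec. V concludes. Three auxiliary lemmas are proved in the appendices.

## II. Formulation and Definition

Logarithms are natural, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

### A. Problem Formulation

Let $(X_i,Y_i)$ be i.i.d. with law $p(x,y)$ on a finite set $\mathcal X\times\mathcal Y$. Let $f(x,y)$ take values in a finite-dimensional normed space. The encoder observes the $X_i$, and the decoder observes the message and the $Y_i$. The optimal rate $R[\epsilon]$ is the infimum of rates at which the expected fraction of outputs farther than $\epsilon$ from $f(X_i,Y_i)$ can be made to vanish.

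**Definition 1.** A nonempty set $w\subseteq\mathcal X$ is a *hyperedge* if, for every $y$, the points $\{f(x,y):x\in w,\ p(x,y)>0\}$ lie in a closed ball of radius $\epsilon$. The family of all hyperedges is denoted by $\mathcal E$.

**Theorem 1** ([1, Thm. 3]).
$$R[\epsilon]=\min_{W-X-Y,\ X\in W\in\mathcal E}I(X;W|Y).\tag{1}$$

**Definition 2.** A *$k$-letter quantizer* is a map $q=(q_1,\dots,q_k):\mathcal X^k\to\mathcal E^k$ with $x_i\in q_i(x^k)$ for all $i$ and $x^k$. The *separated rate* is
$$S_k[\epsilon]=\frac1k\min_q H\big(q(X^k)\mid Y^k\big).\tag{2}$$

Only maximal hyperedges are used in [1]. This changes neither minimum, since each hyperedge can be replaced by a fixed maximal one containing it. Dithering and time sharing cannot lower (2), since conditioning on the random seed leaves an average over deterministic quantizers.

For full-support sources, (2) covers every block map from which the decoder can always compute all $k$ values within $\epsilon$. Indeed, each coordinate projection of a cell of such a map is a hyperedge. For these sources, [1, Prop. 1] gives $S_1[0]=R[0]$.

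### B. Definitions

Call $\mathcal E$ a *hypergraph* on $\mathcal X$ if it contains all singletons and is closed under taking nonempty subsets. The right sides of (1) and (2) make sense for any law $p$ and any hypergraph, and we denote them by $R$ and $S_k$. For a fixed hypergraph both are continuous in $p$, being minima of continuous functions over fixed compact sets. The next lemma lets us design the hypergraph first and the function afterwards.

**Lemma 1.**

(a) Without side information, if $X$ has full support, every hypergraph on $\mathcal X$ arises from some $f$ and some $\epsilon>0$.

(b) Let $\mathcal E$ be the family of cliques of a graph on $\mathcal X$, and fix $p(x,y)$ and $k$. Then $(R,S_k)$ is a limit of pairs $(R[1/2],S_k[1/2])$ for full-support problems with $f\in\{0,1,2\}\subset\mathbb R$. It is also a limit of pairs $(R[0],S_k[0])$ for problems with $f\in\{0,1\}$.

*Proof.* See App. A. ∎

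**Definition 3.** For $\theta<1$ and $s>1$, let
$$\Lambda(\theta)=\ln\Gamma(1-\theta)-\gamma\theta,\qquad z(s)=\sum_{j\ge0}e^{-s\ell_j},$$
where $\ell_j=1+\frac12+\dots+\frac1j$ and $\ell_0=0$. For $r\ge0$, let
$$\Psi(r)=\inf_{0<\theta<1}\frac{r+\Lambda(\theta)}{\theta},\qquad \Psi_0(r)=\inf_{s>1}\{sr+\ln z(s)\}.$$

Both functions are nondecreasing and concave, and hence continuous on $(0,\infty)$.

**Lemma 2.** The map $\theta\mapsto\theta\Lambda'(\theta)-\Lambda(\theta)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and
$$\Psi\big(\theta\Lambda'(\theta)-\Lambda(\theta)\big)=\Lambda'(\theta).\tag{3}$$
As $r\to\infty$, both $\Psi(r)$ and $\Psi_0(r)$ equal $r+\ln r+1-\gamma+o(1)$. As $r\to0$, $\Psi(r)\sim\pi\sqrt{r/3}$ and $\Psi_0(r)\sim r\ln(1/r)$.

*Proof.* See App. B. ∎

We will also use the product formula for a Poisson process $\Pi$ of intensity $\mu$ [17]: for measurable $0\le g\le1$,
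$$\mathbb E\prod_{u\in\Pi}g(u)=\exp\Big(-\int(1-g)\,d\mu\Big).\tag{4}$$

## III. Separation Without Side Information

We begin with constant $Y$. The following is the sharp form of the Posner-Rodemich inequality.

**Theorem 2.** Without side information, $S_1[\epsilon]\le\Psi_0(R[\epsilon])$. For every $r>0$, the supremum of $S_1[\epsilon]$ over all such problems with $R[\epsilon]\le r$, with arbitrary finite-dimensional normed output space, equals $\Psi_0(r)$.

*Proof.* We first prove the inequality. Let $W$ attain (1), and put $\alpha(x)=\sum_{w\ni x}\mathbb P[W=w]$. Since $p(\cdot|x)$ is supported on hyperedges containing $x$, we have $R\ge\mathbb E[-\ln\alpha(X)]$.

Draw a list $W_0,W_1,\dots$ i.i.d. from the law of $W$, independently of $X$. Let $J$ be the first index with $X\in W_J$. Then
$$\mathbb E[\ell_J\mid X]=\sum_{j\ge1}\frac{(1-\alpha(X))^j}{j}=-\ln\alpha(X).$$
Comparing the law of $J$ with $P_s(j)=e^{-s\ell_j}/z(s)$ gives $H(J)\le sR+\ln z(s)$. Almost every list defines a quantizer, and the average entropy of these quantizers is at most $H(J)$. Hence $S_1\le\Psi_0(R)$.

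For sharpness, fix $s>1$ and let $r_s=\sum_jP_s(j)\ell_j$. Then $H(P_s)=sr_s+\ln z(s)\ge\Psi_0(r_s)$.

We claim that $P_s$ is a mixture of geometric laws. Let $U\in(0,1)$ be the product of the points of a Poisson process on $(0,1)$ with intensity $s\,du/(1-u)$. By (4), $\mathbb EU^j=e^{-s\ell_j}$, and so $\mathbb E[1/(1-U)]=z(s)$. Reweight the law of $U$ by $1/((1-U)z(s))$, and let $A=1-U$ under the new law. Then
$$P_s(j)=\mathbb E[A(1-A)^j],\qquad r_s=\mathbb E[-\ln A].$$

Given $A$, let $X\subseteq[n]$ contain each label independently with probability $A$. Take as maximal hyperedges the families $K_v=\{x:v\in x\}$ for $v\in[n]$, together with $K_0=\{\emptyset\}$.

To bound $R$, choose a uniform label from $X$, or the label $0$ if $X$ is empty. With $\beta=\mathbb P[X=\emptyset]$, this gives
$$R\le h(\beta)+\mathbb E\Big[\ln\frac n{|X|};X\ne\emptyset\Big]\le h(\beta)+\mathbb E\ln\frac{n+1}{|X|+1}+\mathbb E\Big[\frac1{|X|};X\ne\emptyset\Big].$$
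The middle term is at most $r_s$ by Jensen's inequality, because $\mathbb E[(n+1)/(|X|+1)\mid A]\le1/A$. The other two terms vanish as $n\to\infty$.

Under any quantizer, any $j$ of the hyperedges $K_1,\dots,K_n$ receive total probability at most
$$1-\mathbb E(1-A)^j=P_s(0)+\dots+P_s(j-1),$$
with equality for $j=n$. Their probabilities are therefore majorized by $(P_s(0),\dots,P_s(n-1))$. By Schur concavity,
$$S_1\ge-\sum_{j<n}P_s(j)\ln P_s(j),$$
and the right side tends to $H(P_s)$.

Finally, $r_s=-(\ln z)'(s)$ takes every positive value, since $\ln z$ is smooth and convex and decreases from $\infty$ to $0$ on $(1,\infty)$. Let $r_s\uparrow r$ and apply Lemma 1(a). ∎

## IV. Separation With Side Information

Side information changes the order of the loss at low rates, even for the identity function on the line.

**Example 1.** Let $\epsilon$ be a positive integer, let $X$ be uniform on $[4\epsilon+2]$, and let $Y$ equal $X$ or $X+1$ with equal probability. Take as hyperedges the sets of diameter at most $2\epsilon$. These are the hyperedges of $f(x,y)=x$ after an arbitrarily small perturbation of the source to full support.

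Every quantizer separates some pair of neighbors, so $S_1\ge(\ln2)/(4\epsilon+2)$. A test channel can instead choose the interval centered at $X+J$, where $P_j=\mathbb P[J=j]$ is proportional to $(\epsilon+1-|j|)^2$ for $|j|\le\epsilon$. Bounding relative entropy by $\chi^2$-divergence gives
$$R\le\sum_j\frac{(P_j-P_{j+1})^2}{2(P_j+P_{j+1})}\le\sum_j\big(\sqrt{P_j}-\sqrt{P_{j+1}}\big)^2\le\frac3{(\epsilon+1)^2}.$$
Thus $S_1>\sqrt R/10$, while $R\to0$ as $\epsilon\to\infty$. Raz [18] used a kernel of this kind for the odd cycle game.

The main theorem gives the largest possible loss at every rate and every quantizer length.

**Theorem 3.** For every finite memoryless source, every $f$, every $\epsilon\ge0$, and every $k\ge1$,
$$R[\epsilon]\le S_k[\epsilon]\le\frac1k\Psi\big(kR[\epsilon]\big).\tag{5}$$
For every $r>0$ and $k\ge1$,
$$\sup\{S_k[\epsilon]:R[\epsilon]\le r\}=\frac1k\Psi(kr),\tag{6}$$
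where the supremum may be restricted to either of the following classes:

1. full-support sources, $f\in\{0,1,2\}\subset\mathbb R$, and $\epsilon=1/2$;
2. sources with unrestricted support, $f\in\{0,1\}$, and $\epsilon=0$.

The left inequality in (5) holds because separated codes are valid codes. We prove the right inequality in Sec. IV-A and (6) in Sec. IV-B.

A *Gumbel variable* will mean $G=-\ln E-\gamma$, where $E$ is a unit exponential. It has mean zero, distribution function $F(u)=\exp(-e^{-u-\gamma})$, and $\ln\mathbb Ee^{\theta G}=\Lambda(\theta)$ for $\theta<1$.

**Lemma 3.** Let $(G_w)$ be a finite family of Gumbel variables and $(p_w)$ a probability vector.

(a) If the $G_w$ are independent, then $\max_w(G_w+\ln p_w)$ is a Gumbel variable, and the maximizer has law $p$.

(b) If the $G_w$ are independent and $0<\theta<1$, then
$$\theta\,\mathbb E\ln\sum_w(p_we^{G_w})^{1/\theta}\le\Lambda(\theta).$$

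(c) If the $G_w$ are nondecreasing functions of a common finite family of independent real variables, then $\mathbb EG_V\le H(V)$ for every random index $V$.

*Proof.* See App. C. ∎

### A. Achievable Separated Rate

**Proposition 1.** Fix a finite pair $(X,Y)$ and a channel $p(w|x)$ with finite output alphabet. Let $G=(G_w)$ be independent Gumbel variables, independent of $(X,Y)$, and set
$$W=\arg\max_w\{G_w+\ln p(w|X)\}.$$
Then $(X,Y,W)$ has law $p(x,y)p(w|x)$, and
$$H(W|Y,G)\le\Psi\big(I(X;W|Y)\big).$$

*Proof.* Lemma 3(a) gives the joint law, and it also gives $\mathbb E[G_W+\ln p(W|X)]=0$. Therefore
$$\mathbb E[G_W+\ln p(W|Y)]=-I(X;W|Y).$$
For $0<\theta<1$, consider the conditional law
$$\pi(w|y,G)=\frac{(p(w|y)e^{G_w})^{1/\theta}}{\sum_{w'}(p(w'|y)e^{G_{w'}})^{1/\theta}}.$$
Entropy is at most cross-entropy. Applying Lemma 3(b) for each $y$, we obtain
$$\theta H(W|Y,G)\le-\theta\,\mathbb E\ln\pi(W|Y,G)\le\Lambda(\theta)+I(X;W|Y).$$
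Divide by $\theta$ and take the infimum. ∎

Apply the proposition to $(X^k,Y^k)$ and the $k$-fold product of an optimal channel in (1). Almost every value of $G$ defines a $k$-letter quantizer. At least one of these has conditional entropy at most the average, which is at most $\Psi(kR[\epsilon])$. This proves (5).

### B. A Source That Meets the Bound

The source will be a long vector of scores, each equal to its side information plus noise. A quantizer must, in effect, name a coordinate with a high score. High side-information values are exponentially rare, so the noise at such a coordinate is biased upward. Lemma 3(c) converts this bias into entropy.

**Proposition 2.** Fix $k\ge1$, $0<\theta<1$, and $\delta>0$. There are a finite pair $(X,Y)$ and a graph on $\mathcal X$ whose clique hypergraph satisfies
$$R\le\frac{\theta\Lambda'(\theta)-\Lambda(\theta)}k+\delta,\qquad S_k\ge\frac{\Lambda'(\theta)}k-\delta.$$

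*Proof.* The construction has three parameters. We will first take $b$ large, then $\eta$ small, and finally $t$ large.

*Step 1: The noise.* The Gumbel law is infinitely divisible [19]. Hence there is a variable $\xi$ such that the sum of $k$ independent copies is a Gumbel variable. It satisfies $\ln\mathbb Ee^{u\xi}=\Lambda(u)/k$ for all $u<1$.

For a positive integer $b$, put $a=b^2$ and $\lambda=\theta/b$. Let $N$ be $\lfloor b\xi\rfloor$ clipped to $[-a,a]$, and define
$$m=\mathbb Ee^{\lambda N},\qquad \rho=\frac{\mathbb E[\lambda Ne^{\lambda N}]}m-\ln m,\qquad \sigma=\frac{\mathbb E[\xi e^{\lambda N}]}m.$$
The number $\rho$ is a relative entropy, so $\rho\ge0$. Let $c$ be the largest of the finitely many values $|\mathbb E[\xi|N=\nu]|$. Then $|\sigma|\le c$.

As $b\to\infty$, we have $\lambda N\to\theta\xi$ pointwise. Moreover, $\lambda N\le\theta\max(\xi,0)$ and $|\lambda N|\le|\xi|+1$. Dominated convergence gives
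$$\rho\to\frac{\theta\Lambda'(\theta)-\Lambda(\theta)}k,\qquad \sigma\to\frac{\Lambda'(\theta)}k.\tag{7}$$

*Step 2: The source.* Let $0<\eta<1/4$, let $B=\lceil2a/\eta\rceil$, and let $t\ge B+2a$ be an integer. Let $C$ normalize the law $Ce^{-\lambda y}$ on $\{0,\dots,4t\}$, so that $1-e^{-\lambda}\le C\le1$. Put
$$n=\Big\lceil\frac{e^{\lambda(2t+B)}}{\eta^3BCm}\Big\rceil.$$
For each label $v\in[n]$, draw $Y(v)$ from this law and draw a copy $(\xi(v),N(v))$ of $(\xi,N)$, all independently. Set
$$X(v)=Y(v)+N(v).$$
One source symbol is the vector $X=(X(v))_{v\in[n]}$, and its side information is $Y=(Y(v))_{v\in[n]}$.

For an integer $u$ with $a\le u\le4t-a$, we have $\mathbb P[X(v)=u\mid\xi(v)]=Ce^{-\lambda u}e^{\lambda N(v)}$. It follows that $\mathbb P[X(v)=u]=Cme^{-\lambda u}$. By independence across labels, whenever $a\le X(v)\le4t-a$,
$$\mathbb E[\xi(v)\mid X]=\sigma,\qquad \mathbb E[\lambda N(v)\mid X]=\rho+\ln m.\tag{8}$$
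In all cases $\mathbb E[\xi(v)|X]\ge-c$, because $\xi(v)-N(v)-X$ is a Markov chain.

*Step 3: The graph.* Define the window $\mathcal I=\{2t,\dots,2t+B-1\}$, and let
$$\phi(u)=\frac{e^{\lambda u}}{nBCm}\mathbf 1\{u\in\mathcal I\},\qquad Z(x)=\sum_v\phi(x(v)).$$
Then $\mathbb EZ(X)=1$ and $\operatorname{Var}Z(X)\le\max\phi\le\eta^3$.

Call $x$ *typical* if $|Z(x)-1|\le\eta$ and no coordinate of $x$ exceeds $4t-a$. By Chebyshev's inequality and a union bound, the probability $\beta$ that $X$ is atypical is at most $\eta+ne^{-\lambda(4t-2a)}$. Since $n=O(e^{2\lambda t})$, we have $\beta\le2\eta$ for large $t$.

Let $A(x)=\{v:x(v)\in\mathcal I\}$. For large $t$, rounding up in the definition of $n$ at most doubles it, so $\phi\ge\eta^3e^{-\lambda B}/2$ on $\mathcal I$. Every typical $x$ then satisfies
$$1\le|A(x)|\le L:=\lceil4e^{\lambda B}/\eta^3\rceil.\tag{9}$$
It will be important that $L$ does not depend on $t$.

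Join two typical vectors when their sets $A(x)$ intersect. Join every two atypical vectors, and add no other edges.

*Step 4: The optimal rate is small.* For each $v$, the typical vectors with $v\in A(x)$ form a clique, which we label $v$. The atypical vectors form a clique, which we label $0$. Consider the test channel that outputs $W=0$ for atypical $x$, and otherwise outputs $v$ with probability $\phi(x(v))/Z(x)$.

For any conditional law $\pi$, we have $I(X;W|Y)\le\mathbb E\ln[p(W|X)/\pi(W|Y)]$. To choose $\pi$, let
$$\chi(u)=\frac{e^{\lambda u}}{nBCm}\mathbf 1\{2t-a\le u<2t+B+a\},\qquad Z'(y)=\sum_v\chi(y(v)).$$
Then $\mathbb EZ'(Y)=(B+2a)/(Bm)\le(1+\eta)/m$. Take $\pi(0|y)=\beta$ and $\pi(v|y)=(1-\beta)\chi(y(v))/Z'(y)$. If $Z'(y)=0$, distribute the mass $1-\beta$ arbitrarily.

When $X$ is typical, $\chi(Y(W))=\phi(X(W))e^{-\lambda N(W)}>0$. Hence
$$R\le h(\beta)+(1-\beta)\,\mathbb E\big[\lambda N(W)+\ln Z'(Y)-\ln Z(X)\ \big|\ X\text{ typical}\big].$$
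Given $X$, the label $W$ is independent of the noise. By (8), the first term in the expectation has mean $\rho+\ln m$. By Jensen's inequality, the second has mean at most $\ln\frac{1+\eta}{m(1-\beta)}$. The third is at most $-\ln(1-\eta)$. Therefore
$$R\le\rho+h(2\eta)+\ln\frac{1+\eta}{(1-\eta)(1-2\eta)}.\tag{10}$$

*Step 5: Every quantizer is expensive.* Let $Q=(Q_1,\dots,Q_k)$ be the output of any $k$-letter quantizer. The members of a clique need not share a label. We will extract one label from each $Q_i$ at negligible extra entropy.

Every clique is entirely typical or entirely atypical. For each typical clique $K$, fix a member $x_K$. Using (9), list the elements of $A(x_K)$ as $v_1(K),\dots,v_L(K)$, with repetitions if needed. Each $x\in K$ equals $x_K$ or is adjacent to it, so $x(v)\ge2t$ for some listed $v$. For an atypical clique, let every listed label be $1$.

Fix a threshold $\tau\in\{t+1,\dots,2t\}$. If $X_i$ is typical, let $V_i$ be the first label $v$ on the list of $Q_i$ with $X_i(v)\ge\tau$. Otherwise let $V_i=1$. Then $V=(V_1,\dots,V_k)$ is a function of $X^k$. For typical $X_i$, we have $a\le X_i(V_i)\le4t-a$. Thus (8) and independence across time give
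$$\mathbb E\,\xi_i(V_i)\ge(1-\beta)\sigma-\beta c\ge\sigma-4\eta c.$$

For $\mathbf v=(v_1,\dots,v_k)\in[n]^k$, put $G_{\mathbf v}=\sum_i\xi_i(v_i)$. Each $G_{\mathbf v}$ is a Gumbel variable and a nondecreasing function of the independent variables $\xi_i(v)$. These variables are independent of $Y^k$. Applying Lemma 3(c) conditionally on $Y^k$ yields, for every $\tau$,
$$H(V|Y^k)\ge\mathbb EG_V\ge k(\sigma-4\eta c).\tag{11}$$

It remains to compare $V$ with $Q$. For $i\le k$ and $j\le L$, take $v=v_j(Q_i)$, and let $D_{ij}$ indicate that exactly one of $X_i(v)$ and $Y_i(v)$ is at least $\tau$. Then $V$ is a function of $(Q,Y^k,D)$, and so
$$H(Q|Y^k)\ge H(V|Y^k)-H(D).$$
The label $v_j(Q_i)$ does not depend on $\tau$, and $|X_i(v)-Y_i(v)|\le a$. For each outcome, therefore, $D_{ij}=1$ for at most $a$ of the $t$ thresholds. Some $\tau$ thus satisfies
$$\frac1{kL}\sum_{i,j}\mathbb P[D_{ij}=1]\le\frac at\le\frac12.$$
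For this $\tau$, subadditivity and concavity give $H(D)\le kL\,h(a/t)$. Together with (11), this proves
$$S_k\ge\sigma-4\eta c-L\,h(a/t).\tag{12}$$

The constants $a$ and $c$ are fixed once $b$ is chosen, and $L$ is fixed once $\eta$ is chosen. Taking the parameters in the stated order in (7), (10), and (12) completes the proof. ∎

To prove (6), choose $\theta$ with $\theta\Lambda'(\theta)-\Lambda(\theta)$ slightly below $kr$. By (3) and continuity, $\Lambda'(\theta)$ is then as close to $\Psi(kr)$ as we wish. Proposition 2 with small $\delta$ gives a clique hypergraph with $R<r$ and with $S_k$ arbitrarily close to $\Psi(kr)/k$. Lemma 1(b) transfers it to either class of problems. The reverse inequality is (5). This completes the proof of Theorem 3. ∎

### C. Consequences

**Example 2.** At $\theta=1/2$, we have $\Lambda'(\theta)=2\ln2$ and $\theta\Lambda'(\theta)-\Lambda(\theta)=\ln2-\frac12\ln\pi+\frac\gamma2$. The latter is $0.5906\ldots$ bits. Every problem with this optimal rate can therefore be solved by symbol-by-symbol separation with $2$ bits, and no smaller number suffices for all of them.

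Theorem 3 also tells us how long a quantizer must be. The guarantee $S_k[\epsilon]\le(1+\delta)r$ holds for all problems with $R[\epsilon]\le r$ exactly when $\Psi(kr)\le(1+\delta)kr$. By Lemma 2, for fixed $r$ the least such $k$ is asymptotic to $\ln(1/\delta)/(\delta r)$ as $\delta\to0$.

The same examples determine the optimal bound for functional representation with side information, which [9] determined up to an additive constant.

**Corollary 1.** Let $\Phi$ be nondecreasing. Suppose that every finite Markov chain $W-X-Y$ has a representation $W=g(X,T)$, with $T$ independent of $(X,Y)$, such that
$$H(W|Y,T)\le\Phi\big(I(X;W|Y)\big).$$
Then $\Phi\ge\Psi$, and $\Phi=\Psi$ has this property. If only constant $Y$ is considered, the least such $\Phi$ lies between $\Psi_0$ and $\Psi$, and so equals $r+\ln r+1-\gamma+o(1)$ as $r\to\infty$.

*Proof.* Proposition 1 shows that $\Psi$ has the property. Conversely, represent an optimal channel in (1) for a full-support source. Almost every value of $T$ gives a quantizer, so $S_1[\epsilon]\le\Phi(R[\epsilon])$. Now apply Theorem 3, or Theorem 2 when $Y$ is constant. ∎

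## V. Conclusion

Separation is lossless for full-support sources at tolerance zero. At positive tolerance, the best guarantee in terms of the optimal rate $R$ is $\Psi(kR)/k$, and assuming full support or a real-valued function does not improve it.

Our extremal sources have large alphabets and depend on $k$. The results therefore do not determine how quickly $S_k$ converges for one fixed source, or the worst case for a given alphabet size. We also leave open the exact worst case without side information for $k>1$, and the corresponding question for two separate encoders.

## Appendix A: Proof of Lemma 1

(a) If every nonempty set is a hyperedge, take $f$ constant. Otherwise, consider each nonempty $T\subseteq\mathcal X$ that is not a hyperedge. Let $f_T$ map $T$ bijectively to the vertices of a regular simplex with center $0$ and Euclidean circumradius $1$, and map the rest of $\mathcal X$ to $0$. Let $f=(f_T)_T$, and use the maximum of the Euclidean norms of the components. Put $\kappa=1/|\mathcal X|$ and $\epsilon=\sqrt{1-\kappa^2}$.

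A non-hyperedge $T$ has radius $1>\epsilon$ in its own component. A hyperedge omits some $x\in T$ for every such $T$. In that component, use the center $-\kappa f_T(x)$. Its squared distance to every other vertex is
$$1-\frac{2\kappa}{|T|-1}+\kappa^2\le\epsilon^2,$$
and its distance to $0$ is $\kappa\le\epsilon$.

(b) Append to $Y$ an independent uniform element $U$ of $\mathcal X$. This changes neither $R$ nor $S_k$. Let $f(x,(y,u))$ be $0$ if $x=u$, be $1$ if $x$ is adjacent to $u$, and be $2$ otherwise. Mix the joint law with the uniform law, using a small positive weight. The source now has full support. At $\epsilon=1/2$, a set is a hyperedge exactly when no $u$ produces both values $0$ and $2$ on it, that is, when it is a clique. Let the weight tend to zero and use continuity.

For the second claim, set $f=0$ on $\mathcal X\times\mathcal Y$. For each nonadjacent pair $\{x,x'\}$, add a side-information symbol that occurs only with $x$ and with $x'$. At this symbol, let $f$ be $0$ on $x$ and $1$ on $x'$. The hyperedges at $\epsilon=0$ are again the cliques. Let the total probability of the new symbols tend to zero. ∎

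## Appendix B: Proof of Lemma 2

Write $r(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. Then $r(0)=0$ and $r'(\theta)=\theta\Lambda''(\theta)>0$. The derivative of $(r+\Lambda(\theta))/\theta$ is $(r(\theta)-r)/\theta^2$, which proves (3).

As $\theta\to0$, we have $\Lambda'(\theta)\sim\pi^2\theta/6$ and $r(\theta)\sim\pi^2\theta^2/12$. Hence $\Psi(r)\sim\pi\sqrt{r/3}$.

As $u=1-\theta\to0$, we have $\Lambda(\theta)=-\ln u-\gamma+O(u^2)$ and $\Lambda'(\theta)=1/u+O(u)$. Hence
$$r(\theta)=1/u+\ln u-1+\gamma+O(u).$$
This tends to infinity, and $\Lambda'(\theta)-r(\theta)=\ln r(\theta)+1-\gamma+o(1)$.

For $\Psi_0$, the expansion $\ell_j=\ln j+\gamma+O(1/j)$ gives $\ln z(1+u)=-\ln u-\gamma+o(1)$ as $u\to0$. Since $z\ge1$, the minimizing $u$ tends to zero as $r\to\infty$. Therefore
$$\Psi_0(r)-r=\min_{u>0}(ur-\ln u)-\gamma+o(1)=\ln r+1-\gamma+o(1).$$
As $r\to0$, the minimizing $s$ tends to infinity, where $\ln z(s)\sim e^{-s}$. This gives $\Psi_0(r)\sim r\ln(1/r)$. ∎

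## Appendix C: Proof of Lemma 3

Indices of probability zero may be discarded. Write $G_w=-\ln E_w-\gamma$.

(a) The variables $E_w/p_w$ are independent exponentials with rates $p_w$. Their minimum is a unit exponential, and it is attained at $w$ with probability $p_w$.

(b) Realize $E_w/p_w$ as the first point of a Poisson process of rate $p_w$ on $(0,\infty)$, independently for each $w$. The union $\Pi$ of these processes has rate one, and
$$\sum_w(p_we^{G_w})^{1/\theta}\le e^{-\gamma/\theta}T,\qquad T=\sum_{u\in\Pi}u^{-1/\theta}.$$
Let $E$ be an independent unit exponential. By (4), for $s>0$,
$$\mathbb P[E/T>s]=\mathbb Ee^{-sT}=\exp\Big(-\int_0^\infty\big(1-e^{-su^{-1/\theta}}\big)du\Big)=e^{-\Gamma(1-\theta)s^\theta}.$$
Thus $\Gamma(1-\theta)(E/T)^\theta$ is a unit exponential. Taking expected logarithms and using $\mathbb E\ln E=-\gamma$ gives $\theta\,\mathbb E\ln T=\Lambda(\theta)+\gamma$. The claim follows.

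(c) Let $p$ be the law of $V$, and put $M=\max_w(G_w+\ln p_w)$. Decreasing events determined by independent real variables are positively correlated [20]. Therefore
$$\mathbb P[M\le u]\ge\prod_wF(u-\ln p_w)=F(u),$$
and so $\mathbb EM\le0$. Since $G_V+\ln p_V\le M$, we obtain $\mathbb EG_V\le H(V)$. ∎
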